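\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\ld}{\mathsf{d}}
\newcommand{\lw}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}

\title{Drop by Drop: How Slowly Two Views Can Reveal the Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
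\maketitle

\begin{abstract}
Kong and Schoenebeck showed that, when the prior is \emph{well-defined}, maximizing the $f$-mutual information gain between two conditionally independent views both learns and elicits the Bayesian posterior of a hidden label. They left open how much data this takes. We show that with $k$ labels, the number of samples needed for accuracy $\eps$ near the worst well-defined prior grows as $\eps^{-2^{\Theta(k^2)}}$.

For the lower bound we construct pairs of well-defined priors, with a uniform label and $O(k^2)$ signals, whose posteriors differ by $\eps$ while their observable distributions differ by $\eps^{2^{\Omega(k^2)}}$. It applies to every learning algorithm, so no choice of $f$ avoids it. The Pearson gain achieves the matching exponent $2^{O(k^2)}$ on every well-defined prior, whatever the number of signals.

The same exponent governs forecast elicitation without verification. In any bounded mechanism that is focal on well-defined priors, agents may be able to distort their forecasts jointly by $\eps$ at a cost of $\eps^{2^{\Omega(k^2)}}$ per task. The mechanism of Kong and Schoenebeck guarantees a cost of order $\eps^{2^{O(k^2)}}$.
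\end{abstract}

\section{Introduction}

Co-training \cite{BM} tries to learn a predictor for a label from two views of unlabeled data. Kong and Schoenebeck \cite{KS} reduced this problem to maximizing one objective, the $f$-mutual information gain, and used the same objective to pay forecasters whose reports cannot be checked. Their guarantees describe the exact maximizers of the expected objective. This paper determines how much of those guarantees survives a small error.

As a running example, take a clinic that holds a scan $X_A$ and a blood test $X_B$ for many patients, but no confirmed diagnosis $Y$. There are $k$ possible diagnoses, and the two tests are independent given the diagnosis. The prior is called \emph{well-defined} if the joint distribution of the two tests determines the posteriors $\Pr[Y\mid X_A]$ and $\Pr[Y\mid X_B]$, up to renaming the diagnoses. For such a prior, the clinic can recover both posteriors from infinitely many records \cite{KS}. Its actual records are finite.

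\medskip
(*Learning) \emph{On a well-defined prior, how many unlabeled samples are needed to learn the posteriors to accuracy $\eps$? Can a good choice of $f$ make this number small?}
\medskip

Both the data requirement and the role of $f$ are left open in \cite[Section 7]{KS}. Now let two doctors each read one test and report a forecast. The multi-task mechanism of \cite{KS} is \emph{focal}: any joint misreport, other than a renaming, pays strictly less than the truth. The doctors will only care if the loss is noticeable.

\medskip
(**Mechanism design) \emph{How much can a focal mechanism charge agents who jointly distort their forecasts by $\eps$?}
\medskip

The model has finitely many parameters, so one might expect the answers $\eps^{-2}$ and $\eps^{2}$. We show that in both answers the exponent $2$ has to be replaced by $2^{\Theta(k^2)}$.

\paragraph{Our contribution}
We attach to a prior its \emph{identification exponent}. Roughly, this is the least $D$ such that changing the distribution of $(X_A,X_B)$ by $\delta$ changes the posteriors by $O(\delta^{1/D})$. For $k\ge 8$, we prove that the largest exponent of a well-defined prior lies between
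\[
D_-:=2^{\lfloor (k-2)/6\rfloor^2}\qquad\text{and}\qquad D_+:=2^{16k^2+56}
\]
(Theorem~\ref{thm:main}). This answers both questions, up to the constant in front of $k^2$.

\begin{description}
\item[Learning] There is a well-defined prior near which every algorithm needs $(6\eps)^{-D_-}$ samples, for every $\eps\le 1/(1200k^6)$ (Section~\ref{sec:learning}). Thus inverse polynomial accuracy can require a number of samples doubly exponential in $k^2$. The usual causes of slow learning are absent. The label is uniform, each view has $O(k^2)$ signals, and the entries and the $k$th singular value of their joint distribution are at least $k^{-O(1)}$. Conversely, near any well-defined prior $Q$, maximizing the Pearson gain needs only $O_Q(\eps^{-2D_+})$ samples.

\item[Mechanism design] Take any mechanism with $N$ tasks and payments in $[0,1]$ that is focal on the well-defined priors with uniform label. On one such prior, agents can move their forecasts more than $2\eps$ away from every renaming of the truth and lose at most $N(6\eps)^{D_-}$. Conversely, the Pearson mechanism of \cite{KS} always makes them lose $\Omega_Q(\eps^{2D_+})$ (Section~\ref{sec:mechanism}).
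\end{description}

\paragraph{Technical contribution}
The system
\[
u_2=u_1^2,\qquad u_3=u_2^2,\qquad\dots,\qquad 0=u_m^2
\]
has only the zero solution, but one can take $u_1=\eps$ and violate it by just $\eps^{2^m}$. This example is classical; see \cite[Example 1]{BMN}. Our task is to hide such a chain, of length $m=\Omega(k^2)$, in a prior with only $k$ labels.

The ways of explaining the two views by a label correspond to $k\times k$ matrices $C$. Signals of $X_A$ constrain the columns of $C$, and signals of $X_B$ constrain the rows of $C^{-1}$. We design signals that force $C$ to be triangular and then impose linear equations of our choice on these columns and rows. The inverse of a block triangular matrix contains a product of two blocks, and we read $\Omega(k^2)$ approximate squares off this one product. The last step adapts Strassen's observation \cite{Str} that an $n\times n$ matrix product approximates $\Omega(n^2)$ independent scalar products. In our setting the chain itself makes the unwanted terms negligible.

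\subsection{Applications}

Our results can be read as perturbation bounds for nonnegative matrix factorization. Suppose a rank-$k$ matrix has a unique nonnegative factorization of size $k$. Then its normalized factors depend on the matrix in a H\"older continuous way, and the worst H\"older exponent is $2^{-\Theta(k^2)}$. This remains so when the perturbed matrix also has a unique factorization. A proof of uniqueness for a two-view latent class model therefore gives very little assurance that the model can be estimated.

\subsection{Related work}

\paragraph{Learning}
Conditional independence of two views is equivalent to a nonnegative factorization of their joint distribution \cite{CR}. Laurberg et al.\ \cite{Lau} showed that a unique factorization depends continuously on the matrix, without giving a rate. Polynomial error bounds are known under the stronger assumption of separability \cite{AGKM}. With three views of full rank, polynomially many samples suffice \cite{AHK}.

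The closest work is by Krone and Kubjas \cite{KK}, who study uniqueness through rigidity theory. They give a unique factorization that is not rigid to first order, but do not quantify how degenerate a unique factorization can be. We borrow their idea of adding strictly positive rows and columns to turn local uniqueness into global uniqueness. Shitov \cite{Shi} encodes arbitrary polynomial systems in sets of exact nonnegative factorizations. His theorem does not address rates, and does not provide the two features we need: size equal to the rank, and $\Omega(k^2)$ multiplications at size $k$. Our upper bound is a reduction to the effective \L ojasiewicz inequality of Basu and Mohammad-Nezhad \cite{BMN}.

Slow rates also occur for one-dimensional finite mixtures, where the exponent is linear in the number of components \cite{HK}. McAllester and Stratos \cite{MS} show that certifying a large mutual information takes exponentially many samples. That obstacle plays no role here, since the mutual information is at most $\log k$. We know of no earlier bound, upper or lower, that describes how the identification exponent grows with $k$.

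\paragraph{Mechanism design}
Zheng, Yu and Chen \cite{ZYC} give necessary conditions for eliciting posteriors, and conclude that the mechanisms of \cite{KS} cover every elicitable instance in their setting. Their question is whether incentives can be strict, and ours is how large they can be. Schoenebeck and Yu \cite{SY} learn the scoring function from data when agents report signals. Kong \cite{Kong} and Aznag et al.\ \cite{Az} study the number of tasks needed to elicit signals truthfully. Signal reports do not refer to a hidden label, so the identification problem studied here does not arise for them.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, $e_i$ for the standard basis vectors, and $\one$ for the all-ones vector. For a vector or matrix $X$, $\|X\|$ is the largest absolute value of an entry and $\|X\|_1$ is the sum of the absolute values of the entries. Note that $\|XX'\|_1\le\|X\|_1\|X'\|_1$. The total variation distance is $\TV(P,P')=\frac12\|P-P'\|_1$.

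\subsection{Nonnegative factorizations}

A \emph{$k$-factorization} of a matrix $M$ is an equation $M=AB$, where $A\ge0$ has $k$ columns and $B\ge 0$ has $k$ rows. A \emph{monomial matrix} is a positive diagonal matrix times a permutation matrix. We say that $M$ has a \emph{unique} $k$-factorization $AB$ if all its $k$-factorizations have the form $(AC)(C^{-1}B)$ with $C$ monomial. Scaling the rows and columns of $M$ by positive numbers does not affect this property.

\subsection{An error bound for polynomial systems}

\begin{theorem}[{\cite[Theorem 2]{BMN}}]\label{thm:loj}
Let $g_i,h_j$ be finitely many polynomials on $\R^v$ of degree at most $d$, where $d\ge2$. Suppose that $\mathcal Z=\{z: g_i(z)\le0,\ h_j(z)=0\text{ for all }i,j\}$ is finite and nonempty, and put $\rho=(8d)^{2(v+7)}$. For every closed ball there is a constant $\kappa$ such that all $z$ in the ball satisfy
\[
\min_{z'\in\mathcal Z}\|z-z'\|^{\rho}\le\kappa\Big(\sum_i\max\{g_i(z),0\}+\sum_j|h_j(z)|\Big).
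\]
\end{theorem}

The exponent does not depend on the number of polynomials. This is why our upper bound will not depend on the number of signals.

\section{Model and Assumptions}\label{sec:model}

We use the model of \cite{KS}. A \emph{prior} $Q$ is a distribution of $(X_A,X_B,Y)$ on a finite set $\Sigma_A\times\Sigma_B\times[k]$. All priors in this paper satisfy the following.

\begin{assumption}[Conditional independence]
The views $X_A$ and $X_B$ are independent given $Y$. Each value of $X_A$, of $X_B$ and of $Y$ has positive probability.
\end{assumption}

Let $P$ be the distribution of $(X_A,X_B)$, which is all that can be observed. Let $V$ be the product of its marginals and let $K=P/V$ entrywise. We view all three as matrices indexed by $\Sigma_A\times\Sigma_B$.

\subsection{Predictors and the gain}

A \emph{triple} $\theta=(h_A,h_B,p)$ consists of two predictors, mapping $\Sigma_A$ and $\Sigma_B$ to distributions on $[k]$, and a strictly positive distribution $p$ on $[k]$. Put
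\[
K_\theta(x_A,x_B)=\sum_y\frac{h_A(x_A)_y\,h_B(x_B)_y}{p_y}.
\]
Then $K_\theta=AB$, where $A$ has rows $h_A(x_A)$ and $B$ has columns $\diag(p)^{-1}h_B(x_B)$. We call $A,B$ the \emph{factors} of $\theta$. They satisfy $A\one=\one$ and $p^\top B=\one^\top$.

The \emph{Bayesian triple} $\theta_Q$ consists of the two posterior predictors and the distribution $r$ of $Y$. We write $A_*,B_*$ for its factors. Conditional independence and Bayes' rule give $K=A_*B_*$.

For a convex function $f$ with subgradient $g$, the expected \emph{$f$-mutual information gain} of $\theta$ is
\begin{equation}\label{eq:gain}
MIG^f(\theta)=\E_P\,g(K_\theta)-\E_V\,f^\star(g(K_\theta))
=\E_V\big[f(K_\theta)+g(K_\theta)(K-K_\theta)\big],
\end{equation}
where $f^\star$ is the convex conjugate. Its maximum is the $f$-mutual information $MI^f=\E_Vf(K)$, attained at $\theta_Q$. The \emph{empirical} gain replaces $\E_P$ in the middle expression by the average over tasks, and $\E_V$ by the average over ordered pairs of distinct tasks. The \emph{Pearson} gain is the case $f(t)=(t-1)^2$, for which $g(t)=2(t-1)$ and $f^\star(g(t))=t^2-1$.

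\subsection{Well-defined priors}

\begin{definition}[\cite{KS}]
A prior is \emph{well-defined} if every triple with $K_\theta=K$ arises from $\theta_Q$ by permuting the labels. It is \emph{stable} if, when $p=r$ and one predictor is Bayesian, $K_\theta=K$ forces the other predictor to be Bayesian.
\end{definition}

\begin{claim}\label{claim:nmf}
A prior is well-defined if and only if $P$ has rank $k$ and a unique $k$-factorization. Every well-defined prior is stable.
\end{claim}

The proof is in the appendix.

\subsection{The identification exponent}

The names of the labels cannot be learned, so we compare triples up to a permutation $\pi$ of $[k]$:
\[
\dist(\theta,\theta')=\min_\pi\ \max\Big\{\max_{x_A}\|h_A(x_A)-\pi h'_A(x_A)\|,\ \max_{x_B}\|h_B(x_B)-\pi h'_B(x_B)\|\Big\}.
\]
This quantity is at most $1$ and satisfies the triangle inequality.

\begin{definition}[Identification exponent]
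The identification exponent of $Q$ is the infimum of the numbers $D>0$ for which there is a constant $c$ such that
$\dist(\theta_Q,\theta_{Q'})\le c\,\TV(P,P')^{1/D}$
for all priors $Q'$ on the same set.
\end{definition}

\section{The worst identification exponent}\label{sec:exponent}

\begin{theorem}\label{thm:main}
The following hold for priors with $k$ labels.
\begin{description}
\item[Upper bound] Every well-defined prior has identification exponent at most $D_+$.
\item[Lower bound] Let $k\ge8$ and $\eps_k=1/(1200k^6)$. There are sets $\Sigma_A,\Sigma_B$ of size $O(k^2)$ and well-defined, stable priors $Q_\eps$ on them, for $0\le\eps\le\eps_k$, such that $Y$ is uniform and, for $\eps>0$,
\[
\dist(\theta_{Q_\eps},\theta_{Q_0})>2\eps,\qquad \TV(P_\eps,P_0)\le\tfrac13(6\eps)^{D_-}.
\]
In particular, $Q_0$ has identification exponent at least $D_-$. All entries of $P_0$, and its $k$th singular value, are at least $k^{-O(1)}$.
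\end{description}
\end{theorem}

Since no signal is rare under $Q_0$, measuring the average error over signals, instead of the largest error, would only lose a factor polynomial in $k$. We prove the upper bound first. The construction then takes three steps.

\subsection{Approximate solutions are close to the ground truth}

\begin{lemma}\label{lem:upper}
If $Q$ is well-defined, there is a constant $c$ such that every triple $\theta$ satisfies $\dist(\theta,\theta_Q)\le c\,\|K_\theta-K\|^{1/D_+}$.
\end{lemma}

\begin{proof}
Let $\tau=\|K_\theta-K\|$. We may assume that $\tau$ is small. Implied constants depend only on $Q$. By Claim~\ref{claim:nmf}, $K$ has rank $k$, so $A_*$ has a left inverse $A_*^+$ and $B_*$ has a right inverse $B_*^+$. The factors $A,B$ of $\theta$ also have rank $k$.

We first rescale the factors to make them bounded. Let $\alpha$ be the distribution of $X_A$, so that $\alpha^\top K=\one^\top$ and $\alpha^\top A_*=r^\top$. The vector $\bar a=A^\top\alpha$ is strictly positive because $A$ has no zero column. Put $\tilde A=A\,\diag(\bar a)^{-1}$ and $\tilde B=\diag(\bar a)B$. These matrices are nonnegative and satisfy
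\[
\alpha^\top\tilde A=\one^\top,\qquad \one^\top\tilde B=\alpha^\top K_\theta=\one^\top+O(\tau).
\]
Hence their entries are $O(1)$.

Next we reduce to $2k^2$ variables. The $k\times k$ matrices $C=A_*^+\tilde A$ and $E=\tilde BB_*^+$ are bounded, and $CE=A_*^+K_\theta B_*^+=I+O(\tau)$. Therefore $E^{-1}=C+O(\tau)$ and $C^{-1}=E+O(\tau)$. Since $\tilde AE=A_*+O(\tau)$ and $C\tilde B=B_*+O(\tau)$, we obtain
\[
\tilde A=A_*C+O(\tau),\qquad\tilde B=EB_*+O(\tau).
\]
So $(C,E)$ violates the following system by $O(\tau)$:
\[
CE=I,\qquad A_*C\ge0,\qquad EB_*\ge0,\qquad r^\top C=\one^\top .
\]
By Claim~\ref{claim:nmf}, its exact solutions are the $k!$ pairs with $C=\diag(r)^{-1}\Pi$ and $E=C^{-1}$, where $\Pi$ is a permutation matrix. Apply Theorem~\ref{thm:loj} with $d=2$ and $v=2k^2$, so that $\rho=D_+$. With $\sigma=\tau^{1/D_+}$, and after permuting the labels of $\theta$, we get $C=\diag(r)^{-1}+O(\sigma)$ and $E=\diag(r)+O(\sigma)$.

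Finally we undo the scaling. We have $\tilde A\bar a=\one=A_*\one$, so $C\bar a=\one$ and $\bar a=r+O(\sigma)$. It follows that $A=A_*+O(\sigma)$ and $B=B_*+O(\sigma)$. From $p^\top B=\one^\top=r^\top B_*$ we get $(p-r)^\top B_*=O(\sigma)$, and so $p=r+O(\sigma)$. The forecasts of $\theta$ are the rows of $A$ and the columns of $\diag(p)B$, so they are within $O(\sigma)$ of the Bayesian forecasts.
\end{proof}

\subsection{From linear constraints to well-defined priors}\label{sec:embedding}

Let $k\ge8$ and $\eta=1/(400k^4)$. Let $\U$ be the group of upper triangular $k\times k$ matrices whose diagonal entries, row sums and column sums all equal $1$.

Let $\ell\in\R^k$ satisfy $\|\ell\|\le1$ and $\|\ell\|_1\le2$. The \emph{column constraint} $(j,\ell)$ on a matrix $C\in\U$ is $\ell^\top Ce_j\ge0$. The \emph{row constraint} $(i,\ell)$ is $e_i^\top C^{-1}\ell\ge0$. Note that row constraints concern the inverse. An equation is written as two opposite constraints.

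Given a finite list $\Gamma$ of constraints, we first append the column constraints $(j,0)$ for all $j$ and $(j,\pm e_i)$ for all $i>j$, and the row constraints $(i,0)$ for all $i$. These hold throughout $\U$. We then define two matrices.

\begin{description}
\item[Signals of $X_A$] The matrix $F$ has an \emph{anchor} row $(e_i+\eta\one)^\top$ for each $i\in[k]$, and a row $(\one-e_j+\ell/2)^\top$ for each column constraint $(j,\ell)$. Let $L$ be three times the number of these rows. One last row is chosen so that every column of $F$ sums to $L$.
\item[Signals of $X_B$] The matrix $G$ has an anchor column $e_i+\eta\one$ for each $i\in[k]$, and a column $\one-e_i+\ell/2$ for each row constraint $(i,\ell)$. Let $L'$ be three times the number of these columns. One last column is chosen so that every row of $G$ sums to $L'$.
\end{description}

\begin{lemma}\label{lem:embed}
Suppose that $C_*\in\U$ satisfies $\Gamma$, with $\|C_*-I\|\le\eta$ and $\|C_*^{-1}-I\|\le\eta$. Suppose that no other $C\in\U$ with $\|C-I\|\le1/(10k)$ satisfies $\Gamma$. Then
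\[
Q(x_A,x_B,y)=\frac1k\cdot\frac{(FC_*)_{x_Ay}}{L}\cdot\frac{(C_*^{-1}G)_{yx_B}}{L'}
\]
is a well-defined prior with uniform $Y$, and $P=FG/(kLL')$.
\end{lemma}

\begin{proof}
(1) \emph{$Q$ is a prior.} The anchor rows of $FC_*$ have entries $(C_*)_{iy}+\eta\in[0,2]$. The row for $(j,\ell)$ has entries
\[
1-(C_*)_{jy}+\tfrac12\ell^\top C_*e_y .
\]
For $y=j$ this is $\frac12\ell^\top C_*e_j\in[0,2]$. For $y\neq j$ it is within $\frac12+2\eta$ of $1$. The columns of $FC_*$ sum to $L$, so its last row is positive. Thus $FC_*/L$ is nonnegative, has no zero row, and has columns summing to $1$. The transposed argument applies to $C_*^{-1}G/L'$. So $Q$ is a prior with uniform $Y$ and the stated $P$.

Let $H=I+\eta\one\one^\top$. The matrix $FG$ contains the invertible submatrix $H^2$, so it has rank $k$. Hence each of its $k$-factorizations has the form $(FC)(C^{-1}G)$ for an invertible $C$. Fix such a $C$. By Claim~\ref{claim:nmf}, it suffices to show that $C=C_*$ after permuting and positively rescaling the columns of $C$.

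\smallskip
(2) \emph{$C$ is close to the identity.} The matrices $S=HC$ and $S'=C^{-1}H$ are nonnegative. Their product $H^2$ has diagonal entries at least $1$ and other entries at most $3\eta$. For each $i$, choose $y=y(i)$ with $S_{iy}S'_{yi}\ge1/k$. For $i'\ne i$ we have $S_{i'y}S'_{yi}\le3\eta$, and therefore $S_{i'y}\le3k\eta S_{iy}$. So column $y(i)$ of $S$ has its unique maximum in row $i$, and $i\mapsto y(i)$ is a bijection.

Permute and rescale the columns so that $S$ has unit diagonal and all other entries in $[0,3k\eta]$. Now
\[
C=H^{-1}S=S-\frac{\eta}{1+k\eta}\one\one^\top S,
\]
and the subtracted matrix has entries in $[0,2\eta]$. After one more rescaling, $C$ has unit diagonal and $\|C-I\|\le4k\eta\le1/(10k)$.

\smallskip
(3) \emph{$C$ lies in $\U$.} Let $\off(X)$ be the sum of the off-diagonal entries of $X$. Put $s_j=\sum_{i\ne j}C_{ij}$ and $s=\sum_js_j$. Applied to the appended constraints, the inequalities $FC\ge0$ and $C^{-1}G\ge0$ give
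\begin{equation}\label{eq:slack}
s_j\ge0,\qquad |C_{ij}|\le2s_j\quad(i>j),\qquad \sum_{j\ne i}(C^{-1})_{ij}\ge0 .
\end{equation}
Obtain $C_0$ from $C$ by setting the entries below the diagonal to zero, and then changing the entries $(1,j)$, $j>1$, so that all columns sum to $1$. Both $C_0$ and $C_0^{-1}$ have unit diagonal and unit column sums, so $\off(C_0)=\off(C_0^{-1})=0$.

Let $W=C-C_0$. Column $j$ of $W$ sums to $s_j$. Its entries below the diagonal are at most $2s_j$ in absolute value, and it has at most one other nonzero entry. Hence
\[
\off(W)=s,\qquad\|W\|_1\le4ks .
\]
We also have $\|C_0-I\|_1\le2\|C-I\|_1\le8k^3\eta=1/(50k)$. By the Neumann series, $\|C^{-1}-I\|_1$ and $\|C_0^{-1}-I\|_1$ are at most $1/(25k)$. Therefore
\[
\|C^{-1}WC_0^{-1}-W\|_1\le\frac{3}{25k}\|W\|_1\le\frac s2 .
\]
Combining the identity $C^{-1}=C_0^{-1}-C^{-1}WC_0^{-1}$ with \eqref{eq:slack}, we find
\[
0\le\off(C^{-1})\le-s+s/2 .
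\]
So $s=0$, $W=0$ and $C=C_0$. Then $\off(C^{-1})=0$, so the last inequality in \eqref{eq:slack} is an equality for every $i$. Thus $C^{-1}\one=\one$, and $C\in\U$.

\smallskip
(4) \emph{$C$ satisfies $\Gamma$.} As $C\in\U$, entry $j$ of the row of $FC$ for $(j,\ell)$ equals $\frac12\ell^\top Ce_j$. Likewise, entry $i$ of the column of $C^{-1}G$ for $(i,\ell)$ equals $\frac12e_i^\top C^{-1}\ell$. These entries are nonnegative, so $C$ satisfies $\Gamma$. By hypothesis, $C=C_*$.
\end{proof}

\subsection{A chain of $n^2$ approximate squares}

Take $m=n^2$ variables $u_{i,j}$ with $i,j\in[n]$. We also write them as $u_1,\dots,u_m$, where $(i,j)$ has index $t=(i-1)n+j$. Define
\begin{equation}\label{eq:q}
q_t(u)=\sum_{j'\in[n]:\ i+j-j'\in[n]}u_{i,j'}\,u_{i+j-j',\,j'} .
\end{equation}
The term $j'=j$ is $u_t^2$. In every other term, \emph{one factor comes after $u_t$ in the order}. It is the first factor if $j'>j$, and the second if $j'<j$. Consider the system
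\begin{equation}\label{eq:chain}
u_1\ge0,\qquad u_{t+1}=q_t(u)\quad(1\le t\le m),\qquad u_{m+1}=\delta .
\end{equation}
Call a solution \emph{small} if $|u_t|\le1/(10n)$ for all $t\le m$.

\begin{lemma}\label{lem:chain}
For each $\gamma\in[0,1/(10n)]$ there is a $\delta\le(2\gamma)^{2^m}$ for which \eqref{eq:chain} has exactly one small solution. This solution has $u_1=\gamma$ and $u_1,\dots,u_{m+1}\in[0,\gamma]$.
\end{lemma}

\begin{proof}
(1) \emph{Each step is nearly a squaring.} Take a small solution for any $\delta$, and let $\mu_t=\max_{t<s\le m+1}|u_s|$. By the observation after \eqref{eq:q}, $|u_{t+1}-u_t^2|\le\mu_t/10$. We show that $\mu_t=|u_{t+1}|$ by downward induction. This is clear for $t=m$. If it holds for $t$, then $|u_{t+1}|\le\frac{10}9u_t^2\le|u_t|$, so it holds for $t-1$. Hence
\begin{equation}\label{eq:square}
|u_{t+1}-u_t^2|\le|u_{t+1}|/10,\qquad\text{and so}\qquad u_t^2/2\le u_{t+1}\le2u_t^2 .
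\end{equation}

(2) \emph{Existence.} Fix $u_1=\gamma$. Since $n\gamma^2\le\gamma$, the map $(u_2,\dots,u_{m+1})\mapsto(q_1(u),\dots,q_m(u))$ sends $[0,\gamma]^m$ into itself. By Brouwer's theorem it has a fixed point. Put $\delta=u_{m+1}$. By \eqref{eq:square}, $2u_{t+1}\le(2u_t)^2$, so $\delta\le(2\gamma)^{2^m}$.

(3) \emph{Uniqueness.} Let $u$ and $v$ be small solutions for this $\delta$. If $\delta=0$, both vanish by \eqref{eq:square}. Otherwise all their coordinates are positive. Put $\xi=\max_t|\log u_t-\log v_t|$ and
\[
c_t(u)=\frac{q_t(u)-u_t^2}{u_{t+1}}\in[0,1/10].
\]
The function $c_t$ is a sum of terms $u_su_{s'}/u_{t+1}$. So either it is identically zero, or $|\log c_t(u)-\log c_t(v)|\le3\xi$. In both cases $|c_t(u)-c_t(v)|\le3\xi/10$. Taking logarithms in $u_t^2=u_{t+1}(1-c_t(u))$, and in the same equation for $v$, gives
\[
2\,|\log u_t-\log v_t|\le\xi+\frac{10}{9}\cdot\frac{3\xi}{10}=\frac{4\xi}3\qquad(t\le m).
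\]
Since $u_{m+1}=v_{m+1}$, we conclude that $\xi\le2\xi/3$. Thus $u=v$.
\end{proof}

\subsection{Fitting the chain into $6n+2$ labels}

Let $n=\lfloor(k-2)/6\rfloor$, so that $2^m=D_-$. Call the labels $2,\dots,k-1$ \emph{inner}. Any upper triangular matrix with unit diagonal on the inner labels extends to exactly one $C\in\U$. Indeed, the first row must cancel the off-diagonal column sums of the inner block, the last column must cancel its off-diagonal row sums, and $C_{1k}$ must be the sum of all its off-diagonal entries. The inner block of $C^{-1}$ is the inverse of the inner block of $C$.

Name $6n$ of the inner labels, in increasing order,
\[
\la_1,\dots,\la_n,\quad\lb_1,\dots,\lb_n,\quad\lc_1,\dots,\lc_n,\quad\ld_2,\dots,\ld_{2n},\quad\lw_1,\dots,\lw_{n+1}.
\]
The blocks $\lb\times\lc$ and $\lc\times\ld$ will hold the two matrices to be multiplied. A constraint sees only one row or one column, so we use the labels $\la$ and $\lw$ to copy values from place to place. The \emph{wires} are the following sequences of matrix positions:
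\begin{align*}
&(\lb_i,\lc_j),\ (\lb_i,\lw_j),\ (\la_i,\lw_j),\ (\la_i,\ld_{i+j}),\ (\lc_j,\ld_{i+j})&&(i,j\in[n]),\\
&(\lb_i,\lw_{n+1}),\ (\la_{i+1},\lw_{n+1}),\ (\la_{i+1},\lw_1)&&(1\le i<n).
\end{align*}
Consecutive positions on a wire share a row or a column. The wires are disjoint, except that each wire of the second kind ends on a wire of the first kind.

\paragraph{The constraints $\Gamma_\delta$, for $0\le\delta\le 1$}
\begin{description}
\item[Zero] $C$ vanishes at all inner positions above the diagonal, other than $(\lb_n,\lw_{n+1})$ and the positions on wires.
\item[Copy] Two consecutive positions on a wire have equal entries in $C$ if they share a column, and equal entries in $C^{-1}$ if they share a row.
\item[Square] $C^{-1}(\lb_i,\ld_{i+j})+C^{-1}(\lb_i,\lw_{j+1})=0$ for all $i,j\in[n]$.
\item[Ends] $C(\lb_1,\lc_1)\ge0$ and $C(\lb_n,\lw_{n+1})-\delta\,C(\lw_{n+1},\lw_{n+1})=0$.
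\end{description}
These are $O(k^2)$ constraints of the form allowed in Section~\ref{sec:embedding}.

\begin{lemma}\label{lem:wire}
Setting $u_{i,j}=C(\lb_i,\lc_j)$ gives a bijection from the matrices $C\in\U$ that satisfy $\Gamma_\delta$ to the solutions of \eqref{eq:chain}. If $u_1,\dots,u_{m+1}\in[0,\gamma]$ with $\gamma\le1/n$, then $\|C-I\|$ and $\|C^{-1}-I\|$ are at most $k^2\gamma$.
\end{lemma}

\begin{proof}
Write the inner block of $C$ as $I+Z$. Under the Zero constraints, only the labels $\lc_j$ can index both a nonzero row and a nonzero column of $Z$. Hence $Z^2$ is supported on $\lb\times\ld$, $Z^3=0$, and the inner block of $C^{-1}$ is $I-Z+Z^2$. No position of $\lb\times\ld$ is on a wire. So $C^{-1}$ agrees with $Z^2$ on $\lb\times\ld$, and with $-Z$ at all other inner off-diagonal positions.

The Copy constraints therefore say that $Z$ is constant along each wire. Together with $Z(\lb_n,\lw_{n+1})=\delta$, they determine $Z$ from the values $u_{i,j}$ and leave those values free. If $t$ is the index of $(i,j)$, then $Z(\lb_i,\lw_{j+1})=u_{t+1}$, where $u_{m+1}=\delta$. Moreover
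\[
Z^2(\lb_i,\ld_{i+j})=\sum_{j'}Z(\lb_i,\lc_{j'})\,Z(\lc_{j'},\ld_{i+j})=q_t(u).
\]
So the Square constraints say that $u_{t+1}=q_t(u)$, and the remaining End constraint says that $u_1\ge0$. This proves the bijection.

Under the stated bounds, the entries of $Z$ are at most $\gamma$ and those of $Z^2$ are at most $n\gamma^2\le\gamma$. Every other off-diagonal entry of $C$ or $C^{-1}$ is, up to sign, a sum of at most $k^2$ inner off-diagonal entries of the same matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) \emph{Upper bound.} For any prior $Q'$ we have $K_{\theta_{Q'}}=K'$. When $P'$ is close to $P$, $\|K'-K\|=O_Q(\TV(P,P'))$, and Lemma~\ref{lem:upper} applies. When it is not, use $\dist\le1$.

(2) \emph{Lower bound.} Let $\gamma=3\eps\le\eta/k^2$. Take $\delta\le(6\eps)^{D_-}$ and the small solution from Lemma~\ref{lem:chain}, and let $C_\eps$ be the corresponding matrix from Lemma~\ref{lem:wire}. Both $C_\eps$ and its inverse are within $\eta$ of $I$. Any $C\in\U$ that satisfies $\Gamma_\delta$ and has $\|C-I\|\le1/(10k)$ gives a small solution, so it equals $C_\eps$. Lemma~\ref{lem:embed} now gives a well-defined prior $Q_\eps$ with uniform $Y$, which is stable by Claim~\ref{claim:nmf}. The signal sets, $L$, $L'$ and $G$ do not depend on $\eps$. For $\eps=0$ we have $\delta=0$ and $C_\eps=I$, so in that case $F$ and $G$ are nonnegative.

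We compare the observable distributions. The number $\delta$ enters $F$ only through two entries, $\delta/2$ and $-\delta/2$, in the same column. They cancel in the last row. Since the rows of $G\ge0$ sum to $L'$,
\[
\TV(P_\eps,P_0)=\frac12\cdot\frac{\delta L'}{kLL'}\le\frac13(6\eps)^{D_-}.
\]

We compare the posteriors. Given the anchor signal $i$ of $X_A$, label $y$ has posterior probability $((C_\eps)_{iy}+\eta)/(1+k\eta)$. This is above $0.99$ for $y=i$ and below $0.01$ otherwise. So any permutation other than the identity leaves a difference above $1/2$ between $\theta_{Q_\eps}$ and $\theta_{Q_0}$. The identity leaves the difference $3\eps/(1+k\eta)>2\eps$ at anchor $\lb_1$ and label $\lc_1$.

Finally, let $\eps=0$. In each row of $F$ and each column of $G$, all entries but at most one are at least $\eta$. So the entries of $FG$ are at least $\eta^2$. Its submatrix $H^2$ has all $k$ singular values at least $1$. Since $kLL'=O(k^5)$, the statements about $P_0$ follow.
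\end{proof}

\section{Co-training: how many samples are needed}\label{sec:learning}

We now answer question (*). An algorithm that always outputs $\theta_{Q_0}$ is perfect on $Q_0$, so the difficulty of a prior must be measured together with its neighbors. We state both bounds in this way.

\begin{theorem}\label{thm:learning}
In the first two parts, let $k\ge8$ and $0<\eps\le\eps_k$.
\begin{description}
\item[Every algorithm is slow] Suppose an algorithm sees one or both views of $N$ independent tasks. Suppose that, for each $Q\in\{Q_0,Q_\eps\}$, its output is within distance $\eps$ of $\theta_Q$ with probability at least $2/3$. Then $N\ge(6\eps)^{-D_-}$.
\item[Every gain is flat] For every convex $f:(0,\infty)\to\R$, under $Q_0$ we have $MI^f-MIG^f(\theta_{Q_\eps})=O_{f,k}(\eps^{D_-})$ as $\eps\to0$.
\item[The Pearson gain matches] For each well-defined $Q$ there is a constant $c$ with the following property. Draw $N\ge2$ pairs from any prior $Q'$ with $\TV(P',P)\le N^{-1/2}$. With probability at least $2/3$, every triple $\theta$ whose empirical Pearson gain is within $1/N$ of the supremum satisfies
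\[
\dist(\theta,\theta_{Q'})\le c\,N^{-1/(2D_+)}.
\]
\end{description}
\end{theorem}

If $N<(6\eps)^{-D_-}$, then $\TV(P_\eps,P_0)\le N^{-1/2}$. So the first and third parts concern the same neighborhoods, and the worst local minimax rate over well-defined priors is $N^{-1/2^{\Theta(k^2)}}$.

\begin{proof}
(1) We use Le Cam's two-point argument \cite{LC}. No output is within $\eps$ of both Bayesian triples. So the event that the output is within $\eps$ of $\theta_{Q_0}$ has probability at least $2/3$ under $Q_0$ and at most $1/3$ under $Q_\eps$. Hence $\frac13\le N\cdot\TV(P_\eps,P_0)\le\frac N3(6\eps)^{D_-}$.

(2) Let $\theta=\theta_{Q_\eps}$. Under $Q_0$, the entries of $K$ are positive and $\|K_\theta-K\|=O_k(\eps^{D_-})$. On a compact subinterval of $(0,\infty)$, $f$ is Lipschitz and its subgradients are bounded. The bound follows from the last expression in \eqref{eq:gain}.

(3) We may assume that $N$ is large. Let $\hat P$ be the empirical distribution of the $N$ pairs, with marginals $\hat P_A,\hat P_B$. The empirical distribution over pairs of distinct tasks is $\hat V=(N\hat P_A\hat P_B^\top-\hat P)/(N-1)$. By Chebyshev's inequality, with probability at least $2/3$ both $\|\hat P-P\|$ and $\|\hat V-V\|$ are $O_Q(N^{-1/2})$. On this event $\hat V\ge V/2$, and $\hat K=\hat P/\hat V$ is within $O_Q(N^{-1/2})$ of $K$.

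Completing the square, the empirical Pearson gain of $\theta$ equals $-\E_{\hat V}(K_\theta-\hat K)^2$ plus a term independent of $\theta$. Comparing $\theta$ with $\theta_Q$ gives
\[
\E_{\hat V}(K_\theta-\hat K)^2\le\E_{\hat V}(K-\hat K)^2+1/N=O_Q(1/N).
\]
So $\|K_\theta-K\|=O_Q(N^{-1/2})$. The same bound holds for $\theta_{Q'}$. Apply Lemma~\ref{lem:upper} to both triples and use the triangle inequality.
\end{proof}

\section{Forecast elicitation: how much a joint lie can cost}\label{sec:mechanism}

We turn to question (**), in the multi-task setting of \cite{KS}. There are $N$ independent tasks. Alice sees $X_A$ on her tasks and Bob sees $X_B$ on his. A strategy maps a signal to a possibly random forecast, and is applied independently to each task. Payments depend on the reports, and the designer knows the distribution $r$ of $Y$.

A mechanism is \emph{focal} if truth-telling is a strict equilibrium, maximizes each agent's expected payment over all profiles, and pays strictly more than every profile that is not a common permutation of the truthful forecasts. The mechanism $MCG(f)$ pays both agents the empirical gain of their reports, with $p=r$. It needs one shared task and at least two tasks in total. It is focal on all well-defined, stable priors when $f$ is differentiable and $f'$ is invertible \cite{KS}. For the Pearson $f$ its payments are bounded.

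\begin{definition}[Distortion]
For a permutation $\pi$, take the maximum of $\E\|\hat p-\pi p_x\|$ over both agents and all their signals $x$, where $\hat p$ is the report on $x$ and $p_x$ is the truthful forecast. The \emph{distortion} of a profile is the minimum of this quantity over $\pi$.
\end{definition}

\begin{theorem}\label{thm:mechanism}
The cost of distortion is bounded as follows.
\begin{description}
\item[Every mechanism allows a cheap lie] Let $k\ge8$ and $0<\eps\le\eps_k$. Take a mechanism with $N$ tasks and payments in $[0,1]$ that is focal under $Q_\eps$. Under $Q_0$, some profile of distortion more than $2\eps$ costs each agent at most $N(6\eps)^{D_-}$ relative to truth-telling. Neither agent can gain more than $N(6\eps)^{D_-}$ by deviating from this profile.
\item[The Pearson mechanism matches] For each well-defined $Q$ there is a constant $c>0$ such that, in the Pearson $MCG(f)$, every profile of distortion $\eps$ costs each agent at least $c\,\eps^{2D_+}$ relative to truth-telling.
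\end{description}
\end{theorem}

\begin{proof}
(1) Let $s_\eps$ be the profile in which both agents report their posteriors under $Q_\eps$. Under $Q_0$, the profile $s_0$ is truthful and $s_\eps$ has distortion more than $2\eps$. Fix an agent, and let $U_\eps(s)$ be that agent's expected payment from profile $s$ under $Q_\eps$. The mechanism never sees $Y$, so $|U_\eps(s)-U_0(s)|\le\Delta:=\frac N3(6\eps)^{D_-}$ for every $s$. Since the mechanism is focal under $Q_\eps$,
\[
U_0(s_\eps)\ge U_\eps(s_\eps)-\Delta\ge U_\eps(s)-\Delta\ge U_0(s)-2\Delta
\]
for every $s$. Take $s$ to be $s_0$, or a unilateral deviation from $s_\eps$.

(2) Let $\hat p_A,\hat p_B$ be the independent random reports on signals $x_A,x_B$, and put $R=\sum_y\hat p_{A,y}\,\hat p_{B,y}/r_y$. The expected payment is
\[
\E_V\E\big[2K(R-1)-(R^2-1)\big]=MI^f-\E_V\E(R-K)^2,
\]
where the inner expectation is over the reports. Suppose the loss is $\tau^2$. We show that the distortion is $O_Q(\tau^{1/D_+})$, and we may assume that $\tau$ is small.

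For each pair of signals, $\E(R-K)^2=O_Q(\tau^2)$. Let $\theta=(h_A,h_B,r)$ consist of the mean reports, and let $A,B$ be its factors. Then $K_\theta=\E R$, so $\|K_\theta-K\|=O_Q(\tau)$. Lemma~\ref{lem:upper} gives $\dist(\theta,\theta_Q)=O_Q(\tau^{1/D_+})$.

It remains to bound the distance of the reports from their means. The matrices $A$ and $B$ are bounded, and their product is close to the rank-$k$ matrix $K$. So their $k$th singular values are bounded away from zero. Jensen's inequality over Bob's randomness shows that $\hat p_A^\top B$ is within $O_Q(\tau)$ of row $x_A$ of $K$, in expected norm. Hence $\E\|(\hat p_A-h_A(x_A))^\top B\|=O_Q(\tau)$, and so $\E\|\hat p_A-h_A(x_A)\|=O_Q(\tau)$. The same argument applies to Bob.
\end{proof}

Some mechanisms $MCG(f)$, such as the one for the KL divergence, have unbounded payments. They do no better. By the second part of Theorem~\ref{thm:learning}, the profile $s_\eps$ loses only $O_{f,k}(\eps^{D_-})$ in every $MCG(f)$.

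\section{Conclusion and discussion}

Well-definedness guarantees that the ground truth can be learned and elicited from two views, with an error that is a power of the observation error. We showed that the worst such power is $2^{-\Theta(k^2)}$. The Pearson gain of \cite{KS} already achieves this order. No other objective, and no other bounded focal mechanism, can improve it on the class of all well-defined priors.

For co-training, usable guarantees therefore need a further assumption, such as separability or a third view. Our example is a worst case, and we do not claim that priors met in practice resemble it. It would be useful to have a condition, checkable from samples, that certifies a small exponent. We also leave open the constant in front of $k^2$, which our bounds place between $1/36$ and $16$, and the exact exponent for small $k$.

For forecast elicitation, the cheap lie requires the two agents to agree on the same false prior. A natural next question is how many verified tasks a designer needs in order to rule out such an agreement.

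\appendix

\section{Additional proof}

\noindent\textbf{Claim~\ref{claim:nmf}.} \emph{A prior is well-defined if and only if $P$ has rank $k$ and a unique $k$-factorization. Every well-defined prior is stable.}

\begin{proof}
The matrices $P$ and $K$ differ by positive row and column scalings, so we work with $K$.

Suppose that $Q$ is well-defined. If $A_*v=0$ for some $v\ne0$, then averaging over $X_A$ gives $r^\top v=0$. In the Bayesian triple, multiply $h_A(x_A)_y$ and $r_y$ by $1+tv_y$, for all $x_A$ and $y$. For small $t$ the result is a triple with $K_\theta=K$. This gives infinitely many such triples, whereas a well-defined prior has at most $k!$. So $A_*$ has rank $k$. By symmetry so does $B_*$, and hence so does $K$. Each factor in $K=A_*B_*$ then determines the other, which proves stability.

Now let $K=AB$ be any $k$-factorization. Since $K$ has rank $k$, $A$ has no zero column and $B$ has no zero row. So
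\[
Q'(x_A,x_B,y)=V(x_A,x_B)\,A_{x_Ay}\,B_{yx_B}
\]
is a prior with $P'=P$. Its Bayesian triple satisfies $K_\theta=K$, so it is a permutation of $\theta_Q$. A prior is determined by $V$ and its Bayesian triple, through the displayed formula with the Bayesian factors. Hence $Q'$ is $Q$ with its labels permuted. The $k$ rank-one terms of $AB$ are therefore those of $A_*B_*$ in some order, which is uniqueness.

Conversely, suppose that $K$ has rank $k$ and a unique $k$-factorization. Let $\theta=(h_A,h_B,p)$ satisfy $K_\theta=K$. Its factors are $A=A_*C$ and $B=C^{-1}B_*$ for a monomial $C$. Since $A\one=\one=A_*\one$ and $A_*$ has rank $k$, we get $C\one=\one$, so $C$ is a permutation matrix. Since $p^\top B=\one^\top=r^\top CB$ and $B$ has rank $k$, we get $p^\top=r^\top C$. Thus $\theta$ is $\theta_Q$ with its labels permuted by $C$.
\end{proof}

\end{document}
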